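\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\complexes}{\mathbb{C}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\ncgraphs}{\mathcal{G}_{\textnormal{nc}}}
\newcommand{\spec}{\Delta(\ncgraphs,\le)}
\newcommand{\Iq}[1]{\mathcal{I}_{#1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
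\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ra}{\mathsf{R}}
\newcommand{\Esq}{E_{\textnormal{sq}}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\ketbra}[2]{\lvert#1\rangle\langle#2\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\size}[1]{\lvert#1\rvert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\id}{id}

\title{Duality and explicit points for the asymptotic spectrum of noncommutative graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic spectrum of noncommutative graphs consists of the normalized, additive and multiplicative real parameters that are monotone under unassisted cohomomorphisms. We prove that it characterizes conversion between large tensor powers when a sublinear number of noiseless qubits is allowed. For channels with positive zero-error quantum capacity, this gives a dual formula for the unassisted classical--quantum zero-error capacity region. The duality requires spectral points of arbitrarily large exponent, and we construct such points. For every positive integer $k$ we give a point of exponent $k$ that is the value of a semidefinite program. For every real $\alpha\ge1$ we give a regularized entropic formula for a point of exponent $\alpha$ that extends the Lov\'asz number. The growth rate of the semidefinite programs yields an additive, single-letter upper bound on the zero-error quantum capacity, which vanishes on all classical channels. It shows that a quantum version of the pentagon has zero-error quantum capacity $\frac12\log5$.
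\end{abstract}

\section{Introduction}

Zero-error communication over a quantum channel is governed by an operator system, the noncommutative graph of the channel \cite{duan2013}. Noncommutative graphs form a semiring $\ncgraphs$ under the direct sum and the tensor product, and encodings define the cohomomorphism preorder $\le$ on it \cite{stahlke2016}. The monotone homomorphisms $\ncgraphs\to\reals_{\ge0}$ make up the asymptotic spectrum $\spec$. Each such $f$ has an \emph{exponent} $\alpha(f)\ge1$: its value on the noiseless $d$-dimensional quantum channel is $d^{\alpha(f)}$ \cite{vrana2022}. If a channel with noncommutative graph $S$ transmits bits at rate $R_c$ and qubits at rate $R_q$ without error, then
\begin{equation}\label{eq:tradeoff}
R_c+\alpha(f)R_q\le\log f(S).
\end{equation}

For graphs, Zuiddam \cite{zuiddam2019} deduced from Strassen's spectral theorem \cite{strassen1988} that the spectrum characterizes the asymptotic preorder and the Shannon capacity. Li and Zuiddam \cite{li2021} did the same for noncommutative graphs with entanglement assistance. Without assistance Strassen's theorem does not apply, since no number of bits can replace a qubit. The general theorems for such unbounded semirings either need tropical homomorphisms in addition to the real ones \cite{fritz2023}, or impose a further boundedness condition \cite{vrana2022order}. Vrana \cite{vrana2022} asked whether $\spec$ nevertheless characterizes the asymptotic preorder. He verified this on the subsemiring generated by graphs and noiseless quantum channels.

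The same paper proves, nonconstructively, that the Lov\'asz number $\vartheta$ has an extension in $\spec$ with any prescribed exponent in $[1,\infty)$, and asks for an explicit family of such extensions \cite[Section 5, (vi)]{vrana2022}. The quantum Lov\'asz number $\tilde\vartheta$ of Duan, Severini and Winter \cite{duan2013} is a spectral point of exponent $2$. Other quantizations of $\vartheta$ appear in \cite{stahlke2016,boreland2021}. More recent multiplicative parameters concern graphs \cite{mghirbi2026} or no-signalling assistance \cite{li2026}. To our knowledge no explicit spectral point of exponent greater than $2$ was known, although by \eqref{eq:tradeoff} it is the large exponents that separate quantum from classical communication.

\paragraph{Results.}
We first answer the duality question affirmatively. Write $T\lesssim S$ if $T^{\otimes n}$ has a cohomomorphism to $S^{\otimes n}$ supplemented by $o(n)$ noiseless qubits.
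\begin{itemize}
\item For all nonzero $S,T\in\ncgraphs$, we have $T\lesssim S$ iff $f(T)\le f(S)$ for every $f\in\spec$ (Theorem~\ref{thm:duality}). No bounded range of exponents suffices.
\item If $S$ has positive zero-error quantum capacity, then the inequalities \eqref{eq:tradeoff} describe its unassisted capacity region exactly (Corollary~\ref{cor:region}). The hypothesis cannot be omitted.
\end{itemize}
We then construct spectral points with all exponents.
\begin{itemize}
\item For every integer $k\ge1$ there is a point $\eta_k$ of exponent $k$, given by a semidefinite program of size polynomial in $k$ and the input dimension. On graphs it lies between the Lov\'asz and Szegedy numbers (Theorem~\ref{thm:eta}).
\item The limit $\tau=\lim_k\eta_k^{1/k}$ has a single-letter description. It is multiplicative and equals $1$ on nonempty graphs, and $\log\tau$ is an upper bound on the zero-error quantum capacity (Theorem~\ref{thm:tau}). The bound is attained by a quantum version of the pentagon (Proposition~\ref{prop:pentagon}).
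\item For every real $\alpha\ge1$ an explicit entropic formula defines a point $\vartheta_\alpha$ of exponent $\alpha$ that agrees with $\vartheta$ on all graphs (Theorem~\ref{thm:family}). The formula involves a regularization and auxiliary systems of unbounded dimension, and we do not claim that it is computable.
\end{itemize}

\paragraph{Organization of this paper.}
Section~\ref{sec:preliminaries} fixes notation. In Section~\ref{sec:duality} we prove the duality theorem. Section~\ref{sec:sdp} introduces the semidefinite programs and applies them to the quantum capacity. In Section~\ref{sec:family} we refine them to functions of an input state and obtain the extensions of the Lov\'asz number.

\section{Preliminaries}\label{sec:preliminaries}

Hilbert spaces are finite dimensional and have a fixed orthonormal basis. Logarithms are to base $2$. The positive semidefinite order is written $\preceq$, and $\pm A\preceq B$ means $-B\preceq A\preceq B$. The operator norm is $\norm{\cdot}$ and the trace norm is $\norm{\cdot}_1$.

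\subsection{Graphs and noncommutative graphs.}

A \emph{noncommutative graph} is a subspace $S=S^*\subseteq\cB(\cH)$ containing $I$. We put $\size{S}=\dim\cH$. A \emph{cohomomorphism} from $T\subseteq\cB(\cK)$ to $S$ is a channel $\cE(\rho)=\sum_iE_i\rho E_i^*$ from $\cK$ to $\cH$ with $E_i^*SE_j\subseteq T$ for all $i,j$. We write $T\le S$ if one exists. The isometry $V=\sum_iE_i\otimes\ket{i}:\cK\to\cH\otimes\cL$ then satisfies
\begin{equation}\label{eq:stinespring}
V^*(S\otimes\cB(\cL))V\subseteq T,\qquad V^*(W\otimes I)V=\cE^*(W).
\end{equation}

Let $e_{gh}=\ketbra{g}{h}$. A graph $G$ is identified with $S_G=\spn\{e_{gh}:g=h\text{ or }g\sim h\}$. The noiseless quantum channel on $\complexes^d$ has noncommutative graph $\Iq{d}=\complexes I$. In the semiring $\ncgraphs$ the integer $d$ is the edgeless graph on $d$ vertices, and we abbreviate $u=\Iq{2}$. We have $2\le u$, and $1\le S\le u^{\lceil\log\size{S}\rceil}$ for $S\ne0$.

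The \emph{zero-error capacity region} of $S\neq0$ is the closure of the set of pairs $(a/n,b/n)$, where $a,b\ge0$ and $n\ge1$ are integers with $2^au^b\le S^n$. The largest first and second coordinates in this region are the classical capacity $\log\Theta(S)$ and the quantum capacity $Q_0(S)$.

With $J$ the all-ones matrix, the Lov\'asz number \cite{lovasz1979} is
\begin{equation}\label{eq:theta}
\vartheta(G)=\min\{\max\nolimits_gM_{gg}:M\in S_G\text{ real symmetric},\ M\succeq J\}.
\end{equation}
Requiring also that all entries of $M$ be nonnegative gives Szegedy's number $\vartheta^+(G)$ \cite{szegedy1994}. Clearly $\vartheta^+(G)\le\size{V(G)}$.

\subsection{Preordered semirings.}

Let $\mathcal{R}$ be a commutative semiring with a preorder $\le$ compatible with both operations. Its \emph{asymptotic spectrum} $\Delta(\mathcal{R},\le)$ is the set of monotone semiring homomorphisms $\mathcal{R}\to\reals_{\ge0}$. We use Strassen's theorem in the following form.

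\begin{theorem}[{\cite[Corollary 2.6]{strassen1988}}, see also {\cite[Theorem 2.1]{vrana2022}}]\label{thm:strassen}
Suppose that $\le$ restricts to the usual order on $\naturals\subseteq\mathcal{R}$, and that every nonzero $x\in\mathcal{R}$ satisfies $1\le x\le r$ for some $r\in\naturals$. Let $a,b\ne0$. If $f(a)\le f(b)$ for all $f\in\Delta(\mathcal{R},\le)$, then there are natural numbers $e_n=o(n)$ with $a^n\le2^{e_n}b^n$.
\end{theorem}

For $f\in\spec$ we have $\alpha(f)=\log f(u)$. For nonzero $S,T\in\ncgraphs$ put
\begin{equation}
\kappa(T,S)=\lim_{n\to\infty}\frac1n\min\{\ell\in\naturals:T^n\le u^\ell S^n\}.
\end{equation}
The minimum is finite and subadditive in $n$, so the limit exists. The \emph{asymptotic preorder} is defined by $T\lesssim S$ iff $\kappa(T,S)=0$.

\section{Duality}\label{sec:duality}

We adjoin to the preorder the rule that one qubit can be exchanged for $m$ bits, which makes Theorem~\ref{thm:strassen} applicable. An inequality derived with this rule is then turned into a true one, at a cost of order $1/m$. The only property of noncommutative graphs needed for the second step is that a summand of small dimension cannot be shared by many distinguishable inputs.

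\begin{lemma}\label{lem:pruning}
Let $a,b,c\in\ncgraphs$ and let $N\ge\size{c}$ be an integer. If $2Na\le b+c$, then $Na\le b$.
\end{lemma}
\begin{proof}
Let $(E_i)$ be the Kraus operators of a cohomomorphism. Let $\cK_1,\dots,\cK_{2N}$ be the spaces of the copies of $a$, and let $P$ be the projection onto the space of $c$. Since $P\in b\oplus c$, every $E_i^*PE_j$ is block diagonal. Hence the subspaces $\sum_iPE_i\cK_t$, for $t=1,\dots,2N$, are pairwise orthogonal, and at most $\size{c}$ of them are nonzero. Choose $N$ indices $t$ for which the subspace is zero. The restrictions of the $E_i$ to the sum of these $\cK_t$ form a cohomomorphism from $Na$ to $b$.
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $m\ge2$ be an integer and $q=2^m$. Suppose that $a,b,z\in\ncgraphs$ satisfy $b\ne0$ and $a+qz\le b+uz$. Let $\ell\in\naturals$ satisfy $(q/2)^\ell\ge8\size{b}$. Then there is an integer $N\ge1$ such that
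\begin{equation}
a^t\le N(u^{\ell+2}b)^t\qquad\text{for all }t\ge1.
\end{equation}
\end{lemma}
\begin{proof}
Let $r\ge\ell$. Multiplying the hypothesis by $q^{r-j}u^j$ gives
\begin{equation}
q^{r-j}u^ja+q^{r+1-j}u^jz\le q^{r-j}u^jb+q^{r-j}u^{j+1}z.
\end{equation}
The multiple of $z$ produced at step $j$ is the one consumed at step $j+1$. Applying these inequalities in turn for $j=0,\dots,r$, we get
\begin{equation}
q^ra\le\sum_{j=0}^rq^{r-j}u^ja+q^{r+1}z\le\sum_{j=0}^{\ell-1}q^{r-j}u^jb+c,
\end{equation}
where $c=\sum_{j=\ell}^rq^{r-j}u^jb+u^{r+1}z$. As $q\ge4$,
\begin{equation}
\size{c}\le2q^r(2/q)^\ell\size{b}+2^{r+1}\size{z}\le\frac{q^r}{4}+2^{r+1}\size{z}.
\end{equation}
Fix $r$ so large that $\size{c}\le N:=q^r/2$. By Lemma~\ref{lem:pruning},
\begin{equation}
Na\le\sum_{j=0}^{\ell-1}q^{r-j}u^jb\le4Nu^\ell b\le Nu^{\ell+2}b.
\end{equation}
Induction on $t$ gives $a^t\le Na^t\le N(u^{\ell+2}b)^t$.
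\end{proof}

\begin{theorem}\label{thm:duality}
Let $S,T\in\ncgraphs$ be nonzero and let $m\ge2$ be an integer. If $f(T)\le f(S)$ for all $f\in\spec$ with $\alpha(f)\le m$, then
\begin{equation}\label{eq:quantitative}
\kappa(T,S)\le\frac{\log\size{S}}{m-1}.
\end{equation}
Consequently, $T\lesssim S$ iff $f(T)\le f(S)$ for all $f\in\spec$.
\end{theorem}
\begin{proof}
Let $q=2^m$, and write $a\le_mb$ if $a+qz\le b+uz$ for some $z\in\ncgraphs$. This relation contains $\le$ (take $z=0$) and is compatible with sums and products. It is transitive: if also $b+qz'\le c+uz'$, then
\begin{equation}
a+q(z+z')\le b+uz+qz'\le c+u(z+z').
\end{equation}
Taking $z=1$ shows that $u\le_mq$. Thus every nonzero element lies between $1$ and an integer in this preorder. Since $\tilde\vartheta\in\spec$ and $\tilde\vartheta(u)=4\le q$, the relation $a\le_mb$ implies $\tilde\vartheta(a)\le\tilde\vartheta(b)$. So $\le_m$ is the usual order on $\naturals$, and Theorem~\ref{thm:strassen} applies to it.

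Every point of $\Delta(\ncgraphs,\le_m)$ belongs to $\spec$ and has exponent at most $m$. The hypothesis therefore gives $T^n\le_m2^{e_n}S^n$ with $e_n=o(n)$. Fix $n$ and apply Lemma~\ref{lem:exchange} with
\begin{equation}
a=T^n,\qquad b=2^{e_n}S^n,\qquad\ell_n=\left\lceil\frac{3+e_n+n\log\size{S}}{m-1}\right\rceil.
\end{equation}
We obtain $T^{nt}\le Nu^{(\ell_n+2+e_n)t}S^{nt}$ for all $t$, with $N$ independent of $t$. Hence $\kappa(T,S)\le(\ell_n+2+e_n)/n$, and \eqref{eq:quantitative} follows as $n\to\infty$.

If $f(T)\le f(S)$ for all spectral points, let $m\to\infty$ to get $\kappa(T,S)=0$. For the converse, apply $f$ to $T^n\le u^{o(n)}S^n$ and take $n$th roots.
\end{proof}

The pair $T=u$, $S=2^m$ satisfies the hypothesis of \eqref{eq:quantitative} and has $\kappa(T,S)=1$, for instance by Theorem~\ref{thm:tau} below. So \eqref{eq:quantitative} is optimal up to the factor $m/(m-1)$, and unbounded exponents are necessary.

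\begin{corollary}\label{cor:region}
If $Q_0(S)>0$, then the zero-error capacity region of $S$ is the set of $(R_c,R_q)\in\reals_{\ge0}^2$ satisfying \eqref{eq:tradeoff} for all $f\in\spec$. In particular,
\begin{equation}
\Theta(S)=\inf_{f\in\spec}f(S),\qquad Q_0(S)=\inf_{f\in\spec}\frac{\log f(S)}{\alpha(f)}.
\end{equation}
\end{corollary}
\begin{proof}
Applying $f$ to $2^au^b\le S^n$ shows that the inequalities are necessary. The set they define is downward closed in $\reals_{\ge0}^2$, so it suffices to achieve its rational points $(a/c,b/c)$. For such a point Theorem~\ref{thm:duality} gives $(2^au^b)^n\le u^{o(n)}S^{cn}$. Since $Q_0(S)>0$, we have $u\le S^t$ for some $t$. Therefore $2^{an}u^{bn}\le S^{cn+o(n)}$.
\end{proof}

Some hypothesis on $S$ is needed here. Duan \cite{duan2009} constructed, for arbitrarily large $d$, channels with $\Theta(S)=1$ and $\Iq{d}\le S\otimes\Iq{2}$. Their capacity region is $\{(0,0)\}$, while $f(S)\ge(d/2)^{\alpha(f)}$ for every spectral point.

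\section{Semidefinite spectral points}\label{sec:sdp}

For $A\in\cB(\cH)$ let $\ket{A}=\sum_{g,h}A_{gh}\ket{gh}\in\cH\otimes\cH$. The \emph{realignment} and the \emph{partial transpose} are the linear maps on $\cB(\cH\otimes\cH)$ given by
\begin{equation}
(A\otimes\overline{B})^\ra=\ketbra{A}{B},\qquad(A\otimes\overline{B})^\Gamma=A\otimes B^*.
\end{equation}
Both are involutions that permute matrix entries. With $\Phi=\ketbra{I}{I}$ we have $I^\ra=\Phi$, and $\Phi^\Gamma$ is the swap $\Sigma$. Put
\begin{equation}
\cV(S)=\spn_\reals\{A\otimes\overline{A}:A=A^*\in S\},\qquad\cV=\cV(\cB(\cH)),
\end{equation}
and let $\Pi_S$ be the Hilbert--Schmidt orthogonal projection onto $S\otimes\overline{S}$. We use the following facts. The first three are checked on the operators $A\otimes\overline{B}$.
\begin{enumerate}[label=(V\arabic*)]
\item $\cV(S)$ consists of the Hermitian elements of $S\otimes\overline{S}$ fixed by $\sigma(Y)=\Sigma\overline{Y}\Sigma$, and $\Pi_S\cV=\cV(S)$. The map $\sigma$ preserves positivity, and $\sigma(Y)^\Gamma=\Sigma Y^\Gamma\Sigma$ for Hermitian $Y$.
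\item Realignment is an orthogonal involution of $\cV$. In particular, $\bra{A}Y\ket{B}$ is real when $Y\in\cV$ and $A,B$ are Hermitian.
\item For an isometry $V$, the compression $Y\mapsto(V\otimes\overline{V})^*Y(V\otimes\overline{V})$ maps $\cV(S)$ to $\cV(V^*SV)$, commutes with realignment and does not increase $\norm{Y^\Gamma}$. After reordering the factors, $\ra$, $\Gamma$ and $\Pi$ act factorwise on tensor products, and $\cV(S_1)\otimes\cV(S_2)\subseteq\cV(S_1\otimes S_2)$.
\item If $\pm A\preceq A'$ and $\pm B\preceq B'$, then $\pm A\otimes B\preceq A'\otimes B'$. If they act on the same space, then also $\Tr AB\le\Tr A'B'$.
\end{enumerate}
For (V4), note that $2(A'\otimes B'-A\otimes B)=(A'+A)\otimes(B'-B)+(A'-A)\otimes(B'+B)$, and that the same identity holds for the trace pairing.

\begin{definition}
Let $k\ge1$. A \emph{$k$-chain} for $S$ consists of a Hermitian $X\in S$ and $Y_1,\dots,Y_k\in\cV(S)$ such that
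\begin{equation}
\ketbra{X}{X}\preceq Y_1,\qquad\pm Y_j^\ra\preceq Y_{j+1}\quad(1\le j<k).
\end{equation}
Its \emph{cost} is $\norm{Y_k^\Gamma}$. For $W\succeq0$ on $\cH$, let $\eta_k(S,W)$ be the least cost of a $k$-chain with $X\succeq W$. We put $\eta_k(S)=\eta_k(S,I)$ and $\eta_k(0)=0$.
\end{definition}

By a Schur complement this is a semidefinite program. Rapidly increasing multiples of the identity are strictly feasible. The minimum is attained, because a bound on the cost bounds $Y_k,\dots,Y_1$ and $X$ in turn.

The mechanism is as follows. For $\Iq{d}$, realignment turns $I$ into $\Phi$, and returning to $\cV(\Iq{d})$ costs a factor of $d$ at every step. For a graph, one can choose $Y_1$ so that realignment never leaves the positive cone of $\cV(S_G)$, and the later steps are free. The first constraint is modelled on the program for $\tilde\vartheta$ and its weighted form \cite{duan2013,stahlke2021}, and partial transposes occur in the variants of $\tilde\vartheta$ in \cite{stahlke2016}. The idea of iterating two-sided inequalities comes from Lami, Mele and Regula \cite{lami2025}, who used it with the partial transpose to compute an entanglement cost.

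\begin{definition}
A \emph{dual $k$-chain} for $S$ consists of $Z\succeq0$ on $\cH$ and $A_j,B_j\in\cV$ ($1\le j\le k$) such that
\begin{align}
&A_1\succeq0,\qquad\size{\Tr ZX}^2\le\bra{X}A_1\ket{X}\quad(X\in S),\label{eq:dualfirst}\\
&\Pi_SA_j=\Pi_SB_j\quad(j\le k),\qquad\pm B_j^\ra\preceq A_{j+1}\quad(j<k),\qquad\norm{B_k^\Gamma}_1\le1.\label{eq:dualrest}
\end{align}
The set of all $Z$ occurring in dual $k$-chains is denoted by $\cZ_k(S)$.
\end{definition}

\begin{lemma}\label{lem:sdpdual}
The set $\cZ_k(S)$ is compact and convex. If $Z_i\in\cZ_k(S_i)$, then $Z_1\otimes Z_2\in\cZ_k(S_1\otimes S_2)$. For every $W\succeq0$,
\begin{equation}\label{eq:sdpdual}
\sqrt{\eta_k(S,W)}=\max_{Z\in\cZ_k(S)}\Tr ZW.
\end{equation}
\end{lemma}
\begin{proof}
The constraints are closed and convex. Each $A_j$ is positive semidefinite, and $\Tr A_j=\Tr B_j$ because $I\in S\otimes\overline{S}$. So $B_k,A_k,B_{k-1},\dots,A_1$ are bounded in turn, and \eqref{eq:dualfirst} with $X=I$ bounds $Z$.

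Tensor products of dual chains satisfy \eqref{eq:dualrest} by (V3) and (V4). They satisfy \eqref{eq:dualfirst} because it is an inequality between two positive semidefinite forms on $S$.

Given a chain with $X\succeq W$ and a dual chain, we have $(\Tr ZW)^2\le(\Tr ZX)^2\le\Tr A_1Y_1$. For $j<k$,
\begin{equation}
\Tr A_jY_j=\Tr B_jY_j=\Tr B_j^\ra Y_j^\ra\le\Tr A_{j+1}Y_{j+1}.
\end{equation}
Finally, $\Tr A_kY_k=\Tr B_k^\Gamma Y_k^\Gamma\le\norm{Y_k^\Gamma}$. This proves $\ge$ in \eqref{eq:sdpdual}.

For the converse, strict feasibility gives optimal positive semidefinite Lagrange multipliers $2Z'$, $A_1$ and $P_j^\pm$ for the convex constraints $W\preceq X$, $\ketbra{X}{X}\preceq Y_1$ and $\pm Y_j^\ra\preceq Y_{j+1}$. Averaging with $\sigma$, we may take $A_1,P_j^\pm\in\cV$. For $j<k$ put $A_{j+1}=P_j^++P_j^-$ and $B_j=(P_j^+-P_j^-)^\ra$, so that $\pm B_j^\ra\preceq A_{j+1}$. Then $\eta_k(S,W)$ is the infimum of
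\begin{equation}
2\Tr Z'(W-X)+\bra{X}A_1\ket{X}+\sum_{j<k}\Tr(B_j-A_j)Y_j+\norm{Y_k^\Gamma}-\Tr A_kY_k
\end{equation}
over all Hermitian $X\in S$ and all $Y_j\in\cV(S)$.

The infimum is finite, so $\Pi_SA_j=\Pi_SB_j$ for $j<k$, and $\Tr A_kY\le\norm{Y^\Gamma}$ on $\cV(S)$. By the Hahn--Banach theorem this functional on $\cV(S)$ is represented by a Hermitian $B_k$ with $\norm{B_k^\Gamma}_1\le1$. By (V1) we may take $B_k\in\cV$, and then \eqref{eq:dualrest} holds. What remains is
\begin{equation}
\eta_k(S,W)=2\Tr Z'W-c,\qquad c=\sup_{X=X^*\in S}\bigl(2\Tr Z'X-\bra{X}A_1\ket{X}\bigr)\ge0.
\end{equation}
Rescaling $X$ shows that $\size{\Tr Z'X}^2\le c\bra{X}A_1\ket{X}$ for Hermitian $X\in S$, and hence for all $X\in S$ by (V2). If $c=0$, then $Z'=0$ and $\eta_k(S,W)=0$. Otherwise $Z=Z'/\sqrt{c}$ belongs to $\cZ_k(S)$, and $\eta_k(S,W)=2\sqrt{c}\Tr ZW-c\le(\Tr ZW)^2$.
\end{proof}

\begin{proposition}\label{prop:weighted}
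The weighted parameters have the following properties.
\begin{enumerate}
\item $\eta_k(S_1\otimes S_2,W_1\otimes W_2)=\eta_k(S_1,W_1)\,\eta_k(S_2,W_2)$.
\item If $\cE$ is a cohomomorphism from $T$ to $S$, then $\eta_k(T,\cE^*(W))\le\eta_k(S,W)$.
\item $\eta_k(S_1\oplus S_2,W_1\oplus W_2)=\eta_k(S_1,W_1)+\eta_k(S_2,W_2)$.
\item $\eta_k(\Iq{d},W)=d^k\norm{W}^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By (V3) and (V4), the tensor product of two chains is a chain, and costs multiply. The reverse inequality follows from Lemma~\ref{lem:sdpdual}.

(ii) The choice $X=I$, $(Y_1,Y_2,Y_3,\dots)=(\Phi,I,\Phi,\dots)$ is a chain of cost $1$ for $\cB(\cL)$. Tensor an optimal chain for $(S,W)$ with it, and compress by the isometry in \eqref{eq:stinespring}. By (V3) the result is a chain for $T$ of no greater cost. Its first entry is $\cE^*(X)\succeq\cE^*(W)$.

(iii) Take optimal chains $(X_i,Y_1^{(i)},\dots,Y_k^{(i)})$ for $i=1,2$, and positive $p_1,p_2$ with sum $1$. Put $X=X_1\oplus X_2$ and $Y_j=Y_j^{(1)}/p_1+Y_j^{(2)}/p_2$, where $Y_j^{(i)}$ is supported on $\cH_i\otimes\cH_i$. The Cauchy--Schwarz inequality gives $\ketbra{X}{X}\preceq Y_1$. So this is a chain, and its cost is $\max_i\eta_k(S_i,W_i)/p_i$. Optimizing over $p$ proves $\le$.

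Conversely, take a chain for $S_1\oplus S_2$ with $X=X_1\oplus X_2\succeq W_1\oplus W_2$. Let $Y_j^{(i)}$ be the compression of $Y_j$ to $\cH_i\otimes\cH_i$. Recall that for $Y\succeq0$ and $p\ge0$, we have $\ketbra{v}{v}\preceq pY$ iff $v$ is in the range of $Y$ and $\bra{v}Y^{-1}\ket{v}\le p$, with the inverse taken on the range. The operator $Y_1$ is block diagonal with respect to the four spaces $\cH_i\otimes\cH_{i'}$. Therefore the numbers $p_i=\bra{X_i}(Y_1^{(i)})^{-1}\ket{X_i}$ satisfy $p_1+p_2\le1$, and $(X_i,p_iY_1^{(i)},\dots,p_iY_k^{(i)})$ is a chain for $S_i$. Thus $\eta_k(S_i,W_i)\le p_i\norm{Y_k^\Gamma}$, and we add the two inequalities.

(iv) Here $X=xI$ and $Y_j=y_jI$. As $\norm{\Phi}=d$, the constraints read $x\ge\norm{W}$, $y_1\ge dx^2$ and $y_{j+1}\ge dy_j$.
\end{proof}

\begin{theorem}\label{thm:eta}
For every integer $k\ge1$, the parameter $\eta_k$ belongs to $\spec$ and has exponent $k$. Every graph $G$ satisfies
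\begin{equation}
\vartheta(G)\le\eta_k(S_G)\le\vartheta^+(G),
\end{equation}
and $\eta_k(S_G)=\vartheta(G)$ for $k=1,2$.
\end{theorem}
\begin{proof}
The first statement is Proposition~\ref{prop:weighted} with identity weights.

Given a chain for $S_G$ with $X\succeq I$, the matrix $M_{gh}=\bra{gg}Y_1\ket{hh}/(X_{gg}X_{hh})$ is feasible in \eqref{eq:theta}. Both $\ra$ and $\Gamma$ fix the entry $\bra{gg}Y\ket{gg}$, so
\begin{equation}
M_{gg}\le\bra{gg}Y_1\ket{gg}\le\dots\le\bra{gg}Y_k\ket{gg}\le\norm{Y_k^\Gamma}.
\end{equation}
This proves the lower bound.

For a real symmetric $M\in S_G$, the operators
\begin{equation}
Y_M=\sum_{g,h}M_{gh}\,e_{gh}\otimes e_{gh},\qquad Y_M^\ra=\sum_{g,h}M_{gh}\,e_{gg}\otimes e_{hh}
\end{equation}
lie in $\cV(S_G)$, and their partial transposes have norm $\max_{g,h}\size{M_{gh}}$. Let $M$ be feasible in \eqref{eq:theta}. Then this norm is $\max_gM_{gg}$, and $Y_M\succeq\Phi$. So $(I,Y_M)$ is a $1$-chain of that cost. With $M'_{gh}=\size{M_{gh}}$, the triple $(I,Y_M,Y_{M'}^\ra)$ is a $2$-chain of the same cost. If $M$ has nonnegative entries, then $(I,Y_M,Y_M^\ra,Y_M,\dots)$ is a chain of any length, again of the same cost.
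\end{proof}

\subsection{Zero-error quantum capacity}

By \eqref{eq:tradeoff}, each $\frac1k\log\eta_k$ is an upper bound on $Q_0$. In the limit the chain can be replaced by a single operator.

\begin{definition}
For $S\ne0$ let
\begin{equation}
\tau(S)=\inf\{\lambda>0:\text{there is a positive definite }Y\in\cV(S)\text{ with }\pm Y^\ra\preceq\lambda Y\}.
\end{equation}
\end{definition}

For fixed $\lambda$ the condition is a system of linear matrix inequalities. When $S$ is spanned by Pauli operators $P$, averaging reduces to $Y=\sum_Py_P\,P\otimes\overline{P}$, and the condition compares $y$ with its MacWilliams transform. In that case $\tau$ is a two-sided variant of the linear programming bound for quantum codes \cite{shor1997,ashikhmin1999}.

\begin{theorem}\label{thm:tau}
For $S\ne0$ we have $\tau(S)=\lim_{k\to\infty}\eta_k(S)^{1/k}$. The parameter $\tau$ is monotone under $\le$. For nonzero $S,T$ and nonempty graphs $G$ it satisfies
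\begin{align}
&\tau(S\otimes T)=\tau(S)\tau(T),&&\tau(S\oplus T)=\max\{\tau(S),\tau(T)\},\\
&\tau(\Iq{d})=d,&&\tau(S_G)=1.
\end{align}
In particular, $Q_0(S)\le\log\tau(S)$.
\end{theorem}
\begin{proof}
Let $(\lambda,Y)$ be feasible for $\tau$, with $Y$ scaled so that $Y\succeq\Phi$. Then $X=I$, $Y_j=\lambda^{j-1}Y$ is a chain. Hence $\limsup_k\eta_k(S)^{1/k}\le\lambda$.

Conversely, take an optimal $k$-chain with $X\succeq I$, and let $Y_0=X\otimes\overline{X}\in\cV(S)$. Then $Y_0\succeq I$ and $\pm Y_0^\ra\preceq Y_1$. Put $\lambda=\norm{Y_k}^{1/k}$ and $Y=\sum_{j=0}^{k-1}\lambda^{-j}Y_j$. The operator $Y$ is positive definite, and
\begin{equation}
\pm Y^\ra\preceq\sum_{j=0}^{k-1}\lambda^{-j}Y_{j+1}=\lambda\bigl(Y-Y_0+\lambda^{-k}Y_k\bigr)\preceq\lambda Y.
\end{equation}
Since $\Gamma$ preserves the Hilbert--Schmidt norm, $\tau(S)^k\le\norm{Y_k}\le\size{S}\,\norm{Y_k^\Gamma}=\size{S}\,\eta_k(S)$. This proves the limit formula.

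The listed properties now follow from Theorem~\ref{thm:eta}, using $1\le\eta_k(S_G)\le\size{V(G)}$ for the last one. Finally, $u^b\le S^n$ implies $2^b\le\tau(S)^n$.
\end{proof}

\paragraph{A quantum pentagon.}
For a nonempty graph $G$ consider
\begin{equation}
S_G^0=\complexes I+\spn\{e_{gh}:g\sim h\}.
\end{equation}
Adjacent inputs are confusable as in $S_G$, but the vertex projections are no longer included.

\begin{proposition}\label{prop:pentagon}
For every nonempty graph $G$,
\begin{equation}
\log\Theta(G)\le Q_0(S_G^0)\le\log\tau(S_G^0)\le\log\vartheta(G).
\end{equation}
In particular, $Q_0(S_{C_5}^0\otimes S_H)=\frac12\log5$ for every nonempty graph $H$.
\end{proposition}
\begin{proof}
Consider an $n$-fold tensor product of operators $I$ and $e_{gh}$ ($g\sim h$), not all equal to $I$. Its nonzero entries lie on edges of the $n$th strong power of $G$. So the compression of $(S_G^0)^{\otimes n}$ to an independent set of size $d$ is $\Iq{d}$. This gives the first inequality.

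Let $\lambda>\vartheta(G)$. Choose a positive definite $M$, feasible in \eqref{eq:theta}, with all diagonal entries equal to $\lambda$. Put
\begin{equation}
Y=\lambda I+\sum_{g\ne h}M_{gh}\,e_{gh}\otimes e_{gh}\in\cV(S_G^0).
\end{equation}
On the span of the vectors $\ket{gg}$, the operators $Y$ and $Y^\ra$ act as $M$ and $\lambda J$. On $\ket{gh}$ with $g\ne h$ they act as the scalars $\lambda$ and $M_{gh}$, and $\size{M_{gh}}\le\lambda\le\lambda^2$. Thus $Y$ is positive definite and $\pm Y^\ra\preceq\lambda Y$, so $\tau(S_G^0)\le\lambda$.

The last statement follows from $\Theta(C_5)=\vartheta(C_5)=\sqrt5$ \cite{lovasz1979} and Theorem~\ref{thm:tau}.
\end{proof}

The bound $Q_0\le\frac12\log\tilde\vartheta$ does not give this value. By definition \cite{duan2013}, $\tilde\vartheta(S)$ is the supremum of $\norm{I+K}$ over $I+K\succeq0$ with $K\in S^\perp\otimes\cB(\cL)$. Choose $K_0\in S_G^\perp$ with $I+K_0\succeq0$ and $\norm{I+K_0}=\vartheta(G)$. Then $I+K=\size{V(G)}\sum_{g,h}(I+K_0)_{gh}\,e_{gh}\otimes e_{gh}$ is feasible for $S_G^0$. Hence $\frac12\log\tilde\vartheta(S_{C_5}^0)\ge\frac34\log5$.

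\section{Extensions of the Lov\'asz number}\label{sec:family}

The product $\eta_1\tau^{\alpha-1}$ is monotone and multiplicative, restricts to $\vartheta$, and has the value $d^\alpha$ on $\Iq{d}$. For $\alpha>1$ it is not additive, because its two factors may be determined by different summands. We repair this by evaluating a classical and a quantum term at the same input state. The following notion is a noncommutative version of the probabilistic refinement of \cite{vrana2021}. Below, $H$ denotes the Shannon or von Neumann entropy, and $D(\rho\Vert Z)=\Tr\rho(\log\rho-\log Z)$ for $Z\succeq0$.

\begin{definition}
A \emph{refinement of weight $w\ge0$} is a real function $F(S,\rho)$ of a nonzero noncommutative graph and a state on its Hilbert space, bounded for each $S$, with the following properties.
\begin{enumerate}[label=(R\arabic*)]
\item $F(T,\rho)\le F(S,\cE(\rho))$ for every cohomomorphism $\cE$ from $T$ to $S$.
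\item $F(S_1\otimes S_2,\rho)\le F(S_1,\rho_1)+F(S_2,\rho_2)$, where $\rho_1,\rho_2$ are the marginals of $\rho$. Equality holds if $\rho=\rho_1\otimes\rho_2$.
\item $F(S_1\oplus S_2,p_1\rho_1\oplus p_2\rho_2)=wH(p)+\sum_ip_iF(S_i,\rho_i)$ for every probability vector $p$.
\end{enumerate}
\end{definition}

A nonnegative linear combination of refinements is a refinement, and the weights combine linearly.

\begin{lemma}\label{lem:refinement}
If $F$ is a refinement of weight $1$, then $\log f(S)=\sup_\rho F(S,\rho)$ and $f(0)=0$ define a point of $\spec$.
\end{lemma}
\begin{proof}
Property (R1) gives monotonicity and invariance under isomorphism. Property (R2) gives multiplicativity, and hence $f(1)=1$. The pinching onto the two blocks is a cohomomorphism from $S_1\oplus S_2$ to itself. By (R1), the supremum for $S_1\oplus S_2$ may therefore be restricted to block diagonal states. Additivity follows from (R3) and $\max_p[H(p)+\sum_ip_i\log x_i]=\log(x_1+x_2)$.
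\end{proof}

\paragraph{Refining the semidefinite programs.}
Define
\begin{align}
\varphi_k(S,\rho)&=\inf_{W\succ0}\bigl[\log\eta_k(S,W)-2\Tr\rho\log W\bigr],\\
F_k(S,\rho)&=\lim_{n\to\infty}\frac1n\varphi_k(S^{\otimes n},\rho^{\otimes n}).
\end{align}
Every unit vector defines a cohomomorphism from $1$ to $S$, so Proposition~\ref{prop:weighted} gives $\eta_k(S,W)\ge\norm{W}^2$. Thus $0\le\varphi_k(S,\rho)\le\log\eta_k(S)$. Product weights show that $\varphi_k$ satisfies the inequality in (R2). Hence the limit exists and $0\le F_k\le\varphi_k$.

The next lemma is an instance of the argument of Fang, Fawzi and Fawzi \cite{fang2024} for convex sets that are closed under tensor products together with their polars. We include the proof.

\begin{lemma}\label{lem:entropy}
For every $Z\in\cZ_k(S^{\otimes n})$ we have $nF_k(S,\rho)\ge-2D(\rho^{\otimes n}\Vert Z)$. Moreover, some $Z\in\cZ_k(S^{\otimes n})$ satisfies
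\begin{equation}\label{eq:witness}
-2D(\rho^{\otimes n}\Vert Z)\ge\varphi_k(S^{\otimes n},\rho^{\otimes n})-2\size{S}^2\log(n+1).
\end{equation}
\end{lemma}
\begin{proof}
Put $\omega=\rho^{\otimes n}$ and $\varphi=\varphi_k(S^{\otimes n},\omega)$. Monotonicity of $D$ under measurement in an eigenbasis of $W$, followed by Jensen's inequality, gives
\begin{equation}
\Tr\omega\log W-\log\Tr ZW\le D(\omega\Vert Z).
\end{equation}
By \eqref{eq:sdpdual} this implies $\varphi\ge-2D(\omega\Vert Z)$. Applying the same bound to $Z^{\otimes t}\in\cZ_k(S^{\otimes nt})$ and letting $t\to\infty$ proves the first claim.

For the second, consider
\begin{equation}
g(Z,W)=\Tr\omega\log W+(1-\Tr ZW)\log e.
\end{equation}
This function is affine in $Z$ and concave in $W\succ0$. By \eqref{eq:sdpdual} and $(1-x)\log e\le-\log x$, its minimum over $Z\in\cZ_k(S^{\otimes n})$ is at most $-\varphi/2$ for every $W$. As this set is compact and convex, the minimax theorem gives a single $Z$ with $g(Z,W)\le-\varphi/2$ for all $W$. By averaging, we may take $Z$ invariant under permutations of the $n$ factors.

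The permutation invariant operators form an algebra of dimension at most $v=(n+1)^{\size{S}^2}$. So $Z$ has at most $v$ distinct eigenvalues. Let $\omega'$ be the pinching of $\omega$ by the spectral projections of $Z$. Taking $W=(\omega'+\epsilon I)(Z+\epsilon I)^{-1}$ and letting $\epsilon\to0$ gives $D(\omega'\Vert Z)\le-\varphi/2$. The pinching inequality $\omega\preceq v\omega'$ \cite{hayashi2002} now yields
\begin{equation}
D(\omega\Vert Z)=D(\omega\Vert\omega')+D(\omega'\Vert Z)\le\log v-\varphi/2,
\end{equation}
which is \eqref{eq:witness}.
\end{proof}

\begin{proposition}\label{prop:Fk}
$F_k$ is a refinement of weight $1$. It satisfies $\max_\rho F_k(S,\rho)=\log\eta_k(S)$ and $F_k(\Iq{d},\rho)=k\log d$.
\end{proposition}
\begin{proof}
Operator concavity of the logarithm gives $\Tr\rho\log\cE^*(W)\ge\Tr\cE(\rho)\log W$. Together with Proposition~\ref{prop:weighted}(ii), this proves (R1) for $\varphi_k$. Both (R1) and the inequality in (R2) pass to $F_k$ by taking tensor powers.

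For the equality in (R2), choose $Z_i$ as in \eqref{eq:witness} for $(S_i,\rho_i)$. Apply the first part of Lemma~\ref{lem:entropy} to $Z_1\otimes Z_2$, divide by $n$, and let $n\to\infty$.

We next check (R3) for $\varphi_k$, with any number of summands. Pinching $W$ onto the blocks does not increase the objective, by the argument for (R1). The objective is also invariant under scaling $W$. So we may write $W=\bigoplus_i\sqrt{q_i}\,W_i$, with $\eta_k(S_i,W_i)=1$ and $q$ a positive probability vector. By Proposition~\ref{prop:weighted}(iii) the objective equals
\begin{equation}
-\sum_ip_i\log q_i-2\sum_ip_i\Tr\rho_i\log W_i,
\end{equation}
whose infimum is $H(p)+\sum_ip_i\varphi_k(S_i,\rho_i)$.

Apply this formula to the $2^n$ summands of $(S_1\oplus S_2)^{\otimes n}$. Their probabilities have entropy $nH(p)$. On a summand with $t$ factors $S_1$, the value of $\varphi_k$ is at least that of $F_k$, which is $tF_k(S_1,\rho_1)+(n-t)F_k(S_2,\rho_2)$. By subadditivity of $\varphi_k$ it exceeds this number by $o(n)$, uniformly in $t$. The mean of $t$ is $np_1$, so dividing by $n$ gives (R3) for $F_k$.

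We already know that $F_k(S,\rho)\le\log\eta_k(S)$. If $Z$ is optimal in \eqref{eq:sdpdual} for $W=I$, then Lemma~\ref{lem:entropy} gives equality at $\rho=Z/\Tr Z$. The value on $\Iq{d}$ follows from Proposition~\ref{prop:weighted}(iv).
\end{proof}

\paragraph{A refinement that vanishes on graphs.}
Call a channel $\cM$ from $\cH$ to a bipartite system $BC$ \emph{admissible} for $S$ if the range of $\cM^*$ is contained in $S$. Let $\psi$ be a purification of $\rho$ with reference system $R$, and define
\begin{equation}
\Esq(S,\rho)=\inf_{\cM}\frac12\bigl[H(R|B)+H(R|C)\bigr].
\end{equation}
The entropies refer to $(\id\otimes\cM)(\psi)$, and the infimum is over admissible channels with outputs of any finite dimension. This is a version for operator systems of the squashed entanglement of Christandl and Winter \cite{christandl2004}. The two halves of (R2) below adapt the subadditivity argument of Takeoka, Guha and Wilde \cite{takeoka2014} and the monogamy argument of Koashi and Winter \cite{koashi2004}.

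\begin{proposition}\label{prop:Esq}
$\Esq$ is a refinement of weight $0$. It satisfies $\Esq(S_G,\rho)=0$ and $\Esq(\Iq{d},\rho)=H(\rho)$.
\end{proposition}
\begin{proof}
Weak monotonicity of the entropy gives $\Esq\ge0$. Constant channels are admissible and give the value $H(\rho)$. For $\Iq{d}$ there are no other admissible channels. For $S_G$, measure the vertex and copy the outcome to $B$ and $C$. The conditional states of $R$ are pure, so the value is $0$.

(R2) Let $A$ be the additional output of an isometric dilation of $\cM$. The state on $RABC$ is pure, so
\begin{equation}
H(R|B)+H(R|C)=H(A|B)+H(A|C).
\end{equation}
If $\cM_i$ is admissible for $S_i$, then $\cM_1\otimes\cM_2$ is admissible for $S_1\otimes S_2$. Strong subadditivity gives $H(A_1A_2|B_1B_2)\le H(A_1|B_1)+H(A_2|B_2)$, and likewise for $C$. This proves the inequality.

Now let $\rho=\rho_1\otimes\rho_2$ be purified by $\psi_1\otimes\psi_2$, and let $\cM$ be admissible for $S_1\otimes S_2$. By the chain rule,
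\begin{multline}
H(R_1R_2|B)+H(R_1R_2|C)\\
=\bigl[H(R_1|B)+H(R_1|CR_2)\bigr]+\bigl[H(R_2|BR_1)+H(R_2|C)\bigr].
\end{multline}
Consider the channel $\omega\mapsto(\cM\otimes\id_{R_2})(\omega\otimes\psi_2)$ with outputs $B$ and $CR_2$. It is admissible for $S_1$, because applying a linear functional to the second factor maps $S_1\otimes S_2$ into $S_1$. So the first bracket is at least $2\Esq(S_1,\rho_1)$. In the same way the second is at least $2\Esq(S_2,\rho_2)$.

(R1) Precomposition with the isometry in \eqref{eq:stinespring} gives
\begin{equation}
\Esq(T,\rho)\le\Esq(S\otimes\cB(\cL),V\rho V^*).
\end{equation}
By (R2) the right hand side is at most $\Esq(S,\cE(\rho))$, since $\cB(\cL)$ is a complete graph.

(R3) For $\le$, measure the block index $i$, copy it to both outputs, and apply an admissible channel for $S_i$. For $\ge$, note that an admissible channel for $S_1\oplus S_2$ annihilates the off-diagonal blocks, and restricts to admissible channels $\cM_i$ for the $S_i$. Its output state is thus $\sum_ip_i(\id\otimes\cM_i)(\psi_i)$, where $\psi_i$ purifies $\rho_i$. The claim follows from concavity of the conditional entropy.
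\end{proof}

\begin{theorem}\label{thm:family}
For every real $\alpha\ge1$, the formula
\begin{equation}
\log\vartheta_\alpha(S)=\sup_\rho\bigl[F_1(S,\rho)+(\alpha-1)\Esq(S,\rho)\bigr]\qquad(S\neq0)
\end{equation}
defines a point of $\spec$ with exponent $\alpha$. It satisfies $\vartheta_\alpha(S_G)=\vartheta(G)$ for every graph $G$.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:Fk} and~\ref{prop:Esq} the bracket is a refinement of weight $1$, so Lemma~\ref{lem:refinement} applies. On $S_G$ the second term vanishes, and the supremum is $\log\eta_1(S_G)=\log\vartheta(G)$ by Theorem~\ref{thm:eta}. On $\Iq{d}$ the bracket equals $\log d+(\alpha-1)H(\rho)$, whose maximum is $\alpha\log d$.
\end{proof}

\section{Comments}

\begin{enumerate}
\item Lemma~\ref{lem:refinement} also applies to $(1-s)F_k+sF_{k+1}$ for $s\in[0,1]$. This gives a second family with all exponents, which passes through the points $\eta_k$. It needs no auxiliary systems of unbounded dimension. By Lemma~\ref{lem:entropy}, the $n$th term of its regularization is within $2\size{S}^2\log(n+1)/n$ of the limit.
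\item For $k\ge3$ we only prove that $\eta_k$ lies between $\vartheta$ and $\vartheta^+$ on graphs. We do not know whether some extension of $\vartheta$ itself with exponent greater than $2$ is given by a semidefinite program.
\item The points $\eta_k$ and $\vartheta_\alpha$ cannot replace the whole spectrum in Theorem~\ref{thm:duality}. On graphs they are at least $\vartheta$, whereas the complex fractional Haemers bound is sometimes smaller and has extensions in $\spec$ \cite{li2021,vrana2022}. The problem posed in \cite{vrana2022} also asks for explicit extensions of that bound and of the complement of the projective rank. We leave these two cases open.
\end{enumerate}

\end{document}
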